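# Identifiability from the Minimum Local Distance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a distribution on $\mathbb R^d$ is determined by the function $x\mapsto\mathbb E\min_{i\le s}|X_i-x|^p$ for one fixed sample size $s$. For $d=p=1$, this is the mean distance function of the minimum local distance density estimator. We show that in this case the distribution is determined, and we derive a stability inequality with optimal exponent and constant. We then show that for $s\ge3$ and $p\ge1$ this is the only identifiable case. In every other case there are families of distributions, with arbitrarily many parameters and finite moments, that share one distance function. The same holds for $s=2$ when $p$ is not an even integer. In higher dimensions, identifiability is recovered by averaging the logarithmic or Newtonian kernel of the distance.

## 1 Introduction

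Nearest-neighbor distances are a standard way to describe how a distribution fills space, and averaging them over subsamples makes them stable and easy to compute in parallel. Garg, Tenorio and Willcox [5] based their minimum local distance (MLD) density estimator on this idea. They split a sample into subsets of size $s$ and average the distances from $x$ to these subsets. If $s$ stays fixed while the number of subsets grows, the average converges to the case $d=p=1$ of
$$D_\mu(x)=\mathbb E\min_{1\le i\le s}|X_i-x|^p,\qquad x\in\mathbb R^d,\tag{1}$$
where the $X_i$ are iid with distribution $\mu$ and $|\cdot|$ is the Euclidean norm. The estimator then converges to $1/[2(s+1)D_\mu(x)]$, a biased and nonlinear smoothing of the density. We ask whether this smoothing loses information: can two distributions have the same $D_\mu$?

Later work on split or bagged nearest neighbors has concentrated on convergence rates [2, 8, 16], and work on random quantizers optimizes integrals of (1) [14]. Our question has classical answers at two extremes. If (1) is known for *all* $s$, the law of each $|X_1-x|$ is known by the characterization through expected extremes [4], and hence so is $\mu$. If $s=1$, then (1) is a linear potential. By results going back to Plotkin and Rudin, it determines $\mu$ exactly when $p>0$ is not an even integer, in any dimension [6, 15]. For a single $s\ge2$ the map is nonlinear, and we know of no earlier result. Halfspace depth is another nonlinear summary for which such a question has been studied, with a negative answer [13].

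The answer for $s\ge2$ differs from the linear one. On the line, the slope of the mean distance obeys a comparison principle, which gives uniqueness and sharp stability. In the plane, the mean distance to one random point determines its law, but the mean distance to the nearer of two does not. The main idea behind the counterexamples is to place a small atom at the origin. This makes the linearized problem Fredholm, with an index given by winding numbers. We make the index large, and a map of positive index cannot be injective.

Section 2 contains the uniqueness results and Section 3 the counterexamples. Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Theoretical framework

### 2.1 Distances on the line

We write $\mathrm{Lip}$ for the Lipschitz constant of a function.

**Theorem 2.1.** *Let $d=p=1$ and $s\ge1$. Let $\mu,\nu$ have CDFs $F,G$ and finite distance functions. Then*
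$$2\|F-G\|_\infty^s\le \mathrm{Lip}(D_\mu-D_\nu)\le4s\|F-G\|_\infty .\tag{2}$$
*In particular, $D_\mu$ determines $\mu$, even when it is known only up to an additive constant.*

No density is required, and the Cauchy distribution is covered once $s\ge2$. The lower bound is optimal at every value of $\|F-G\|_\infty$.

**Example 1.** Fix $\delta\in(0,1]$ and let $U$ be uniform on $[0,T]$. Let $\nu$ be the law of a variable equal to $e^U$ with probability $\delta$ and to $0$ otherwise, and let $\mu$ be its reflection. Then $\|F-G\|_\infty=\delta$. For $x>0$, the point nearest to $x$ is always on its left under $\mu$. Under $\nu$ it can be on the right only if all points exceed $x$ or some point lies in $(x,2x]$. By symmetry,
$$\mathrm{Lip}(D_\mu-D_\nu)\le2\delta^s+2s\delta(\log2)/T,$$
which tends to $2\delta^s$ as $T\to\infty$.

### 2.2 Logarithmic and Newtonian distances

On the line, $|x|$ is a multiple of the fundamental solution of the Laplacian. This is the feature that extends to higher dimensions. Let $N(r)=-\log r$ if $d=2$, and $N(r)=r^{2-d}$ if $d\ge3$.

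**Theorem 2.2.** *Let $d\ge2$ and $s\ge2$. If $d=2$, consider only distributions with $\mathbb E\log(1+|X_1|)<\infty$. Then the function $x\mapsto\mathbb E\,N(\min_{i\le s}|X_i-x|)\in(-\infty,\infty]$ determines the distribution.*

In the plane, this is the mean of the logarithmic distance used in the Kozachenko–Leonenko entropy estimator [11].

## 3 Distributions with the same distance function

Our main result is the following.

**Theorem 3.1.** *Let $d\ge1$ and $p>\max\{0,(3-d)/2\}$. Assume that $s\ge3$, or that $s=2$ and $p$ is not an even integer. For every integer $k\ge1$ there are distinct, rotationally invariant probability distributions*
$$\mu_\theta=m_0\delta_0+f_\theta(y)\,dy,\qquad\theta\in(0,1)^k,$$
*that all have the same function (1). Here $0<m_0<1/k$, each $f_\theta$ is in $C^k(\mathbb R^d)$ and is positive off the origin, and $\theta\mapsto f_\theta$ is continuous in $L^1$. The moments of order $k+p$ are finite.*

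Combining this with Theorem 2.1 gives a classification.

**Corollary 1.** *Let $s\ge3$ and $p\ge1$. The function (1) determines $\mu$ among distributions with finite $p$th moment if and only if $d=p=1$. The same is true for $s=2$ when $p$ is not an even integer.*

For the rest of this section we fix $d,p,s,k$ as in Theorem 3.1 and set
$$a=(d+1)/2,\qquad\kappa=p+(d-3)/2>0.$$
The role of $\kappa$ can be seen informally. A perturbation of the density near $x$ affects $D_\mu$ near $x$ with a gain of $p+d$ derivatives. A perturbation near $2x$ competes with the atom at $0$ to supply the nearest neighbor, and affects $D_\mu$ near $x$ with a gain of only $(d+3)/2$ derivatives. The second effect dominates when $\kappa>0$.

### 3.1 Radial perturbations

Let $\gamma_0=k+d+p$. Fix an integer $n\ge\gamma_0+p+a+i_0+3$, where $i_0$ is the absolute constant in fact (F1) of the appendix. Let $e_1$ be a unit vector and let $\Theta$ be uniform on the unit sphere. Define
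$$P(z)=\prod_{j=0}^{n-1}(z+j)(z+p-j),\qquad h_v(u)=\mathbb E\min\{v,|e_1-e^u\Theta|\}^p\quad(0<v\le\infty).$$
For $v\in\{1,\infty\}$, with derivatives taken in the sense of distributions, put
$$M_v(z)=\int e^{zu}\,P(-\partial_u)h_v'(u)\,du.$$

**Lemma 1.** *The functions $M_1$ and $M_\infty$ are analytic in $|\mathrm{Re}\,z|<n-p$. As $\tau=\mathrm{Im}\,z\to\pm\infty$, locally uniformly in $\mathrm{Re}\,z$:*

*(i) $M_1(z)\sim c_\pm2^z|\tau|^{2n-a}$, with $c_\pm\ne0$.*

*(ii) If $p$ is an even integer, then $M_\infty=0$. Otherwise $M_\infty(z)\sim c'_\pm|\tau|^{2n-a-\kappa}$ for $\mathrm{Re}\,z>0$, with $c_\pm'\neq0$.*

We can therefore choose $\gamma\in(\gamma_0,\gamma_0+1)$ so that $M_1$ has no zeros on $\mathrm{Re}\,z=\pm\gamma$. Define a weight and two real Hilbert spaces by
$$\omega(t)=1/\cosh(\gamma t),\qquad\mathcal X=\omega H^{2n-a}(\mathbb R),\qquad\mathcal Y=\omega L^2(\mathbb R).$$
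The Sobolev inequality gives
$$|\sigma^{(j)}|\le C\|\sigma\|_{\mathcal X}\,\omega,\qquad0\le j\le n+i_0+1.\tag{3}$$

Call a radial distribution $\mu$ *regular* if $m_0=\mu\{0\}\in(0,1)$ and its tail function $S(t)=\mu\{|y|>e^t\}$ is smooth, with $-S'\ge c\,\omega$ for some $c>0$ and $|S^{(j)}|\le C_j\omega$ for all $j\ge1$. For small $\sigma\in\mathcal X$, the function $S+\sigma$ is then the tail function of a radial distribution $\mu_\sigma$. It has the same atom as $\mu$, and its remaining part has density
$$-(S+\sigma)'(\log|y|)\big/\big(|\mathbb S^{d-1}|\,|y|^d\big).$$
By (3) and $\gamma>\gamma_0$, this density has the positivity, smoothness and moments required in Theorem 3.1. Set
$$\Phi(\sigma)(t)=P(\partial_t)\big[e^{-pt}(D_{\mu_\sigma}-D_\mu)(e^te_1)\big].$$

**Proposition 3.2.** *If $\mu$ is regular, then $\Phi$ extends to a continuous polynomial map $\mathcal X\to\mathcal Y$.*

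### 3.2 The index and its properties

For a continuous, nonvanishing function on $\mathbb R\cup\{\infty\}$, we write $\mathrm{wind}$ for its winding number about zero. Let
$$q=(1-m_0)^{s-1},\qquad Q(\tau)=\frac{M_\infty(\gamma+i\tau)}{M_1(\gamma+i\tau)},$$
$$Z=\max_{i\le s-1}X_i\cdot e_1,\qquad\phi(\xi)=\mathbb Ee^{i\xi Z}.$$
Note that $Q(\infty)=0$ and $\phi(\infty)=\mathbb P(Z=0)>0$.

**Proposition 3.3.** *Let $\mu$ be regular, and suppose that $\phi$ and $1-q+qQ$ have no real zeros. Then $L=\Phi'(0)$ is Fredholm and*
$$\operatorname{ind}L=w_0-\mathrm{wind}(1-q+qQ)-\mathrm{wind}\,\phi,\tag{4}$$
*where the integer $w_0$ does not depend on $\mu$.*

We use the first winding number when $p$ is not an even integer, and the second when it is.

**Proposition 3.4.** *There are distributions satisfying the hypotheses of Proposition 3.3 for which $m_0<1/k$ and $\operatorname{ind}L$ is arbitrarily large.*

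Theorem 3.1 follows from these propositions by a finite-dimensional reduction.

## 4 Discussion and generalizations

We have shown that the one-dimensional MLD estimator with a fixed subset size is biased but loses no information in the limit. For $s\ge3$, no other choice of dimension and power $p\ge1$ has this property. This includes the volume statistic $p=d\ge2$, which is the natural one for multivariate density estimation. Consistency as $s\to\infty$ is not affected, since the counterexamples depend on $s$.

Several cases remain open. Our counterexamples share an atom, which can be arbitrarily small but is essential to the proof. We do not know whether they can be made absolutely continuous or compactly supported. We have not settled $s=2$ with $p$ even, nor the small powers $p<1$ on the line and $p\le1/2$ in the plane. Finally, the bivariate extension sketched in [5] uses the square of the maximum norm, and Theorem 3.1 covers only its Euclidean counterpart.

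## A Proofs

**Proof of Theorem 2.1:** Let $R_-$ and $R_+$ be the distances from $x$ to the nearest sample point in $(-\infty,x]$ and in $(x,\infty)$, taken to be infinite if there is none. By bounded convergence, the right derivative of $D_\mu$ at $x$ is $2\mathbb P_\mu(R_-<R_+)-1$.

Let $H=F-G$ and $\delta=\|H\|_\infty$. As a function of one sample point, the event $\{R_-<R_+\}$ is an interval or the complement of one. Changing the law of that point from $\mu$ to $\nu$ therefore changes the probability by at most $2\delta$. Doing this $s$ times gives the upper bound.

For the lower bound, suppose $\delta>0$. Then $\delta$ equals $|H(x)|$ or $|H(x-)|$ at some $x$. After translating, reflecting and exchanging $\mu,\nu$ as needed, we may assume $H(0)=\delta$.

Put $Y=1/X$, with $1/0=-\infty$. For $r>0$,
$$\mathbb P_\mu(Y\le-1/r)-\mathbb P_\nu(Y\le-1/r)=\delta-H((-r)-)\ge0,$$
$$\mathbb P_\mu(Y>1/r)-\mathbb P_\nu(Y>1/r)=H(r-)-\delta\le0.$$
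Quantile coupling thus gives iid pairs $Y_i\le Y_i'$, corresponding to $\mu$ and $\nu$, with $\mathbb P(Y_i<0<Y_i')=\delta$.

At $x=0$, the event $\{R_-<R_+\}$ equals $\{\min Y_i+\max Y_i<0\}$. It holds for $(Y_i)$ whenever it holds for $(Y_i')$. With probability $\delta^s$ we have $Y_i<0<Y'_i$ for all $i$, and then it holds for $(Y_i)$ only. The right derivatives at $0$ therefore differ by at least $2\delta^s$. $\square$

**Proof of Theorem 2.2:** Suppose $\mu\ne\nu$ have the same function. Choose distinct points in their respective supports, and rescale so that they are at distance $4$.

Write $N_r(x)=N(r\vee|x|)$, and let $\mathcal M_r$ denote averaging over spheres of radius $r$. Newton's formula is $\mathcal M_rN_0=N_r$. Define
$$U=(N_0-N_1)*(\mu+\nu),\qquad E=\{U<\infty\},\qquad u=N_0*(\mu-\nu)\ \text{ on }E.$$
For $r\ge1$, the function $N_r$ is $d$-Lipschitz. Moreover,
$$\mathcal M_r(N_0-N_1)=N_r-\mathcal M_rN_1=N_r-\mathcal M_1N_r .$$
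It follows that
$$\mathcal M_rU\le2d\quad(r\ge1),\qquad\mathcal M_rU\le U+2d\quad(r<1).\tag{5}$$
The set $E$ contains no atoms, and it has full measure on every sphere by Newton's formula.

The function $\bar u(x,r)=\mathcal M_ru(x)=N_r*(\mu-\nu)(x)$ is continuous on $r\ge1$ and tends to zero there as $|x|+r\to\infty$. This follows by dominated convergence. When $d=2$, one first subtracts $N_r(x)$ from the integrand, which is then bounded by $\log(1+|y|)$. In particular, $|u|\le U+C$.

Fix $x\in E$. Let $R_j$ be the distance from $x$ to the nearest of $s-1$ independent points, $j-1$ from $\mu$ and $s-j$ from $\nu$. Replace the sample points one at a time, and use
$$N(R\wedge r)=N(r)+N(R)-N(R\vee r).$$
This gives $0=\sum_{j=1}^s\mathbb E[u(x)-\bar u(x,R_j)]$. Thus $u=\Pi u$ on $E$, where $\Pi f(x)=\mathbb E\,\mathcal M_Rf(x)$ and $R$ is chosen uniformly from $R_1,\dots,R_s$.

Every $x$ is at distance at least $2$ from one of the two chosen support points. Taking $j=1$ or $j=s$ gives $\mathbb P(R\ge1)\ge c>0$, uniformly in $x$. By (5), $\Pi U\le(1-c)U+2d$. Hence
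$$|u|\le\Pi^j|u|\le(1-c)^jU+2d/c+C$$
for all $j$, and $u$ is bounded on $E$.

We finish with an extreme-point argument of the kind used in [10]. Suppose $b=\sup_Eu>0$. Then
$$b-u(x)\ge c\inf_{r\ge1}[b-\bar u(x,r)]\ge0,$$
so the set $\{(x,r):r\ge1,\ \bar u(x,r)=b\}$ is nonempty and compact. Choose an element maximizing $|x|+r$. On the corresponding sphere $u=b$ almost everywhere, so $u(x')=b$ for some $x'\in E$ with $|x'|>|x|+r-1$. The last display gives $\bar u(x',r')=b$ for some $r'\ge1$, contradicting maximality.

Hence $u\le0$, and $u=0$ by symmetry. Taking the distributional Laplacian gives $\mu=\nu$. $\square$

The results of Section 3 require two auxiliary lemmas. Write $\langle\tau\rangle=(1+\tau^2)^{1/2}$. For a sufficiently large $j_0=j_0(d)$, set
$$\|\psi\|=\max_{j\le j_0}\sup_{u\le2}e^{u/2}|\psi^{(j)}(u)|,\qquad I_v(\psi,\tau)=\int e^{i\tau u}\psi(u)h_v'(u)\,du.$$

**Lemma 2.** *Uniformly in $0<v\le3$ and $\|\psi\|\le1$, we have $I_v(\psi,\tau)=O(\langle\tau\rangle^{-a})$ and, as $\tau\to\pm\infty$,*
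$$|\tau|^aI_v=\alpha_\pm(v)\psi(\log(1+v))(1+v)^{i\tau}+\beta_\pm(v)\psi(\log|1-v|)|1-v|^{i\tau}+o(1).$$
*Here $\alpha_\pm$ is bounded and continuous, $\alpha_\pm(1)\ne0$, and $|\beta_\pm(v)|\le C|1-v|$. The second term is zero at $v=1$.*

**Proof:** In polar coordinates,
$$I_v=\frac1{|\mathbb S^{d-1}|}\int_{|y-e_1|<v}e^{i\tau\log|y|}\,\psi(\log|y|)\,|y|^{-d}\;y\cdot\nabla|y-e_1|^p\,dy.$$
Take a smooth partition of unity with one piece supported away from $0$ and $e_1$, and dyadic pieces at distance comparable to $\delta=2^{-j}$ from one of these points.

The phase $\log|y|$ has no critical point. Repeated integration by parts therefore reduces each piece to boundary integrals, the leading one with a factor $1/\tau$. On the boundary $y=e_1+v\theta$ we have $|y|^2=1+v^2+2v\,\theta\cdot e_1$. The only critical points there are $(1\pm v)e_1$, and they are nondegenerate.

Stationary phase [9, §7.7] supplies a further factor $|\tau|^{-(d-1)/2}$ and an expansion of the stated form for each fixed piece, uniformly in $v$ and $\psi$. For $d=1$, the boundary terms already have this form. The coefficient at $(1+v)e_1$ is nonzero because $y\cdot\nabla|y-e_1|^p=p(1+v)v^{p-1}$ there.

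It remains to sum the pieces. Near $0$, put $y=\delta y'$. The amplitude, including the Jacobian, is $O(\delta^{1/2})$ together with its derivatives. The boundaries that meet its support lie in a compact family of spheres and hyperplanes on which $\log|y'|$ has only nondegenerate critical points. The piece is thus $O(\delta^{1/2}\langle\tau\rangle^{-a})$. It contributes $O(\delta)$ to $\beta_\pm$, and does so only when $\delta\asymp|1-v|$.

Near $e_1$, put $y=e_1+\delta y'$. The amplitude is $O(\delta^{p+d-1})$, the frequency is $\delta\tau$, and the phase $\delta^{-1}\log|e_1+\delta y'|$ converges smoothly to $y'\cdot e_1$. The boundary meets the support only if $v\asymp\delta$. The piece is thus
$$O(\delta^{p+d-1}\langle\delta\tau\rangle^{-a})=O(\delta^\kappa\langle\tau\rangle^{-a}).$$
Both bounds are summable over $\delta$, since $\kappa>0$. $\square$

Let $\mathcal S$ be the space of smooth functions $b(t,\tau)$ that are bounded together with all their derivatives, and put
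$$\mathrm{Op}(b)f(t)=(2\pi)^{-1}\int e^{it\tau}b(t,\tau)\hat f(\tau)\,d\tau.$$
We use three standard facts.

**(F1)** There is an absolute $i_0$ such that the norm of $\mathrm{Op}(b)$ on $L^2$ is at most $C\max_{|j|\le i_0}\|\partial^jb\|_\infty$ [3]. By truncation, $\mathrm{Op}(b)$ is compact if $b\in\mathcal S$ tends to zero at infinity.

**(F2)** For $b,c\in\mathcal S$, we have $\mathrm{Op}(b)\mathrm{Op}(c)=\mathrm{Op}(b\#c)$, where $b\#c\in\mathcal S$ is the oscillatory integral
$$(2\pi)^{-1}\iint e^{-iu\eta}\,b(t,\tau+\eta)\,c(t+u,\tau)\,du\,d\eta.$$
This integral is continuous under locally uniform convergence of amplitudes that stay bounded in $\mathcal S$.

**(F3)** If $b=b(\tau)$ is continuous and nonvanishing on $\mathbb R\cup\{\infty\}$, the compression of $\mathrm{Op}(b)$ to $L^2(-\infty,0)$ is Fredholm of index $-\mathrm{wind}\,b$. This is the Gohberg–Krein theorem [1]. As a check on the sign, $(i\tau-1)/(i\tau+1)$ has winding number $-1$, and its compression annihilates $e^t$.

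The next lemma adapts the method of slowly varying symbols [7].

**Lemma 3.** *Let $\phi$ and $b_-$ be continuous and nonvanishing on $\mathbb R\cup\{\infty\}$, with $\phi(0)=1$. Let $c$ be continuous and positive on $[-\infty,\infty]$, with $c(+\infty)=1$. Suppose $b\in\mathcal S$ satisfies:*

*(i) $b\to1$ as $t\to+\infty$ and $b\to b_-(\tau)$ as $t\to-\infty$, locally uniformly in $\tau$.*

*(ii) $b-c(t)\phi(-\tau e^{-t}/2)\to0$ as $|\tau|\to\infty$, uniformly in $t$.*

*Then $\mathrm{Op}(b)$ is Fredholm on $L^2$, with index $-\mathrm{wind}\,b_--\mathrm{wind}\,\phi$.*

**Proof:** Let $\mathcal A$ be the algebra of $f\in\mathcal S$ such that $\partial_\tau f\to0$ as $|\tau|\to\infty$, uniformly in $t$, and $\partial_tf\to0$ as $|t|\to\infty$, locally uniformly in $\tau$. Conditions (i) and (ii), together with the boundedness of second derivatives, give $b\in\mathcal A$.

Let $f_1,f_2\in\mathcal A$. Every sequence $(t_j,\tau_j)\to\infty$ has a subsequence along which $f_1(t_j,\tau_j+\cdot)$ or $f_2(t_j+\cdot,\tau_j)$ tends to a constant. By (F2), $f_1\#f_2-f_1f_2$ tends to zero at infinity. By (F1), any $f\in\mathcal A$ that is bounded away from zero outside a compact set defines a Fredholm operator, with a cutoff of $1/f$ as parametrix. This applies to $b$.

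Let $\ell(\xi)$ be the continuous logarithm of $\phi(-\xi/2)$ with $\ell(0)=0$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
$$g(t,\tau)=\log c(t)+\vartheta(\tau)\,\ell(\langle\tau\rangle e^{-t})+(1-\vartheta(\tau))\,\ell(-\langle\tau\rangle e^{-t}).$$
By (ii), the functions $\phi(\infty)c(t)$ and $\phi(\pm e^{-t}/2)$ are limits of translates of $b$, so all their derivatives are bounded. Hence $g\in\mathcal A$. The operators $\mathrm{Op}(be^{-\theta g})$, $0\le\theta\le1$, form a continuous Fredholm family and have a common index.

The symbol $be^{-g}$ tends to $1$ as $|\tau|\to\infty$, uniformly in $t$, and also as $t\to+\infty$. As $t\to-\infty$, it tends to a function $\tilde b(\tau)$ with
$$\mathrm{wind}\,\tilde b=\mathrm{wind}\,b_-+\mathrm{wind}\,\phi,$$
because $\ell(+\infty)-\ell(-\infty)=-2\pi i\,\mathrm{wind}\,\phi$.

Modulo compact operators, $\mathrm{Op}(be^{-g})$ therefore equals $I+(1-\vartheta(t))\mathrm{Op}(\tilde b-1)$. Since $\tilde b(\infty)=1$, replacing $1-\vartheta(t)$ by $\mathbf 1_{t<0}$ is also a compact change. The resulting operator is block triangular, and (F3) gives its index. $\square$

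We now fix two smooth nonincreasing cutoffs. The first, $\chi$, equals $1$ near $[0,2]$ and $0$ on $[3,\infty)$. The second, $\zeta$, equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$.

**Proof of Lemma 1:** Let $\eta=\Theta\cdot e_1$. For $\rho\le1/2$, a change of variable gives
$$\mathbb Ef(|e_1-\rho\Theta|)=\mathbb E[f(1+\rho\eta)J(\rho,\eta)],\qquad J=(1+\rho\eta)\Big[\frac{(2+\rho\eta)^2-\rho^2}4\Big]^{(d-3)/2}.\tag{6}$$
For $d=1$ this holds because $J(\rho,\pm1)=1$.

Thus $h_1$ and $h_\infty$ are convergent power series in $e^u$ near $-\infty$. Near $+\infty$, we have $h_1=1$ and $h_\infty(u)=e^{pu}h_\infty(-u)$. The operator $P(-\partial_u)$ annihilates $e^{ju}$ and $e^{(p-j)u}$ for $0\le j<n$. So $P(-\partial_u)h_v'$ and its derivatives are $O(e^{-(n-p)|u|})$ for large $|u|$, which gives analyticity.

(i) The smooth part $\zeta(e^u)h_1'$ contributes a rapidly decreasing function of $\tau$. The rest contributes $P(z)I_1(\psi,\tau)$ with $\psi=(1-\zeta(e^u))e^{u\,\mathrm{Re}\,z}$. By Lemma 2,
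$$M_1(z)\sim\alpha_\pm(1)\,2^z(i\tau)^{2n}|\tau|^{-a}.\tag{7}$$

(ii) If $p$ is an even integer, then $h_\infty$ is a polynomial in $e^u$ of degree $p<n$, so $M_\infty=0$. In general,
$$M_\infty(z)=-zP(z)\,\frac{\Gamma(\frac d2)\,\Gamma(\frac{p+d}2)\,\Gamma(\frac z2)\,\Gamma(-\frac{z+p}2)}{2\,\Gamma(-\frac p2)\,\Gamma(\frac{z+p+d}2)\,\Gamma(\frac{d-z}2)}.$$
For $0<z<-p<d$, this is the Riesz composition formula [12] for $\int|y|^{z-d}|y-e_1|^pdy$. It extends by analyticity in $(p,z)$ to $\mathrm{Re}\,p>-d$ and $0<\mathrm{Re}\,z<n-\mathrm{Re}\,p$. By Stirling's formula, the ratio of the four Gamma factors involving $z$ is asymptotic to $|\tau/2|^{-p-d}$. Since $p+d-1=a+\kappa$, the claim follows. $\square$

**Proof of Proposition 3.2:** Define
$$A_v(u)=\mathbb P(|e_1-e^u\Theta|>v),\qquad T_vf(t)=-\int A_v(u)f'(t+u)\,du,$$
$$V(t,v)=\mu\{y:|e_1-e^{-t}y|>v\}=m_0\mathbf 1_{v<1}+T_vS(t).$$
The tail formula for moments gives
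$$e^{-pt}D_{\mu_\sigma}(e^te_1)=\int_0^\infty pv^{p-1}(V+T_v\sigma)^s\,dv.\tag{8}$$
Expand the power. We must bound $P(\partial_t)$ of each multilinear term containing $\sigma$. By (3) and density, we may take $\sigma\in C_c^\infty$.

Insert $1=\chi(v)+(1-\chi(v))$, and call the terms with $1-\chi$ *far*. In the other terms, split the measure in each factor into an *inner* and an *outer* part, by multiplying it by $\zeta(e^{-t}|y|)$ and by $1-\zeta(e^{-t}|y|)$. Such a term is *inner* if all its factors are inner, and *mixed* otherwise.

Put $\psi_t(u)=\omega(t+u)/\omega(t)$. Then $\psi_t(u)\le\min\{e^{\gamma|u|},1/\omega(t)\}$, and all its derivatives are $O(\psi_t)$. By Young's inequality, the operator
$$f\mapsto\int G(t,u)f(t+u)\,du,\qquad\text{where }|G(t,u)|\,\psi_t(u)\le Ce^{-|u|},\tag{9}$$
is bounded on $\mathcal Y$. Below, constants include the $\mathcal X$-norms of any other $\sigma$-factors.

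*Far terms.* For $v\ge2$, we have $|e_1-e^u\theta|>v$ exactly when
$$e^u>\rho(\theta,v):=\theta\cdot e_1+\sqrt{v^2-1+(\theta\cdot e_1)^2}.$$
So $V+T_v\sigma=\mathbb E(S+\sigma)(t+\log\rho(\Theta,v))$. Put $w=1/v$ and $\rho_j=\rho(\theta_j,v)$. A far term is an average over $\theta_1,\dots,\theta_s$ of integrals
$$\int_0^{1/2}c(w)\,w^{l-p}\prod_{j=1}^sf_j^{(k_j)}(t+\log\rho_j)\,\frac{dw}w,\tag{10}$$
initially with $l=0$ and all $k_j=0$. Here $f_1=\sigma$, each $f_j$ is $S$ or $\sigma$, and $c$ is smooth on $[0,1/2]$ and vanishes near $1/2$. Call $l$ the level.

The functions $g_j=-w\partial_w\log\rho_j$ are smooth and positive on $[0,1/2]$, with $g_j(0)=1$. For any index $i$, the vector field $\partial_t+g_i^{-1}w\partial_w$ sends $t+\log\rho_j$ to $1-g_j/g_i$. This is $O(w)$, and it is zero for $j=i$.

Write $\partial_t$ as this field minus $g_i^{-1}w\partial_w$, and integrate the latter by parts. There is no boundary term, since $\gamma>p$. We find that $\partial_t+p-l$ turns (10) into a sum of integrals of level $l+1$. In each of them at most one $k_j$ has increased, by one, and $k_i$ has not.

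Apply the factors $\partial_t+p-l$ of $P(\partial_t)$ for $l=0,\dots,n-1$ in order, and then the remaining factors, which do not lower the level. At each step, choose $i$ with $k_i$ maximal. The two largest $k_j$ then always differ by at most one, so at the end all $k_j\le n$ and all levels are at least $n$.

Now use (3) on the factors $j\ge2$ and substitute $u=\log\rho_1\ge0$. This gives the form (9) with $f=\sigma^{(k_1)}$, because $|G|\le Ce^{(p-n)u}$.

*Inner terms.* Here $\chi$ can be dropped, since inner factors vanish for $v\ge3/2$. Let $\mu_j$ be the image under $y\mapsto|y|$ of the measure in the $j$th factor, before the cutoff. By (6), the term is $\int K(e^{-t}r_1,\dots,e^{-t}r_s)\prod_j\mu_j(dr_j)$, where
$$K(\rho)=\mathbb E\Big[(1+\min_j\rho_j\eta_j)^p\prod_j\zeta(\rho_j)J(\rho_j,\eta_j)\Big]$$
and the $\eta_j$ are independent copies of $\eta$.

The integrand is a smooth function $\Psi$ of the vector $x=(\rho,\min_j\rho_j\eta_j)$, which is Lipschitz and positively homogeneous in $\rho$. The operator $\partial_t$ acts on $\Psi$ as $-x\cdot\nabla$. Hence $\prod_{j<n}(\partial_t+j)$ produces a smooth function vanishing to order $n$ at $x=0$, and further applications of $\partial_t$ preserve this property.

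So $P(\partial_t)$ replaces $K$ by a Lipschitz kernel $\tilde K$, supported in $[0,1/2]^s$, with $|\nabla\tilde K|\le C\max_j\rho_j^{n-1}$. Take the first factor to be $\sigma$ and integrate by parts in $r_1$. We obtain $\int G(t,u)\sigma(t+u)du$, where $G=0$ for $u\ge0$ and
$$G(t,u)=e^u\int\partial_1\tilde K(e^u,e^{-t}r_2,\dots,e^{-t}r_s)\prod_{j\ge2}\mu_j(dr_j).$$
Since $\int_{-\infty}^0e^{(n-1)u}\omega(t+u)du\le C\omega(t)$, we have $|G|\le Ce^u(e^{(n-1)u}+\omega(t))$. This gives (9).

*Mixed terms.* Apply $P(\partial_t)$ by the Leibniz rule. In each resulting term, single out a $\sigma$-factor with the most derivatives, say $f=\sigma^{(j)}\in\omega H^{-a}$. Any other $\sigma$-factor has at most $n$ derivatives. Let $W(t,v)$ be the product of $\chi$ and all the other factors.

The function $A_v(u)$ is monotone in $v$ and takes values in $[0,1]$. By (3), for $i\le i_0$ the supremum and total variation of $\partial_t^iW(t,\cdot)$ are therefore bounded uniformly in $t$. If $W$ contains an outer factor, they are $O(\min\{1,e^{-\gamma t}\})$.

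Let $\zeta_*(u)$ be the cutoff, $\zeta(e^u)$ or $1-\zeta(e^u)$, of the selected factor. Integrate by parts in $v$, using $\int_0^vpr^{p-1}A_r\,dr=h_v$, and then in $u$. The term becomes $\omega\,\mathrm{Op}(\ell)(f/\omega)$, where
$$\ell(t,\tau)=-\int\Big[\int e^{i\tau u}\psi_t(u)\,(\zeta_*h_v)'(u)\,du\Big]\,d_vW(t,v).\tag{11}$$
The bracket is $I_v(\zeta_*\psi_t,\tau)$ plus a term containing $\zeta_*'h_v$. The latter is $O(\langle\tau\rangle^{-a-1})$, by repeated integration by parts and Lemma 2.

If the selected factor is outer, then $\zeta_*\psi_t$ is uniformly bounded on $u\le2$. If it is inner, then $W$ contains an outer factor, and $\min\{1,e^{-\gamma t}\}\psi_t$ is uniformly bounded on $u\le2$. Derivatives in $\tau$ insert powers of $u$, which the weight $e^{u/2}$ absorbs.

By Lemma 2, the derivatives of $\ell$ up to order $i_0$ are thus $O(\langle\tau\rangle^{-a})$. By (F1), $\mathrm{Op}(\ell)$ maps $H^{-a}$ boundedly to $L^2$. $\square$

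**Proof of Proposition 3.3:** We keep the preceding notation and verify the hypotheses of Lemma 3.

*The symbol.* We have $\omega^{-1}L\omega=\mathrm{Op}(\lambda)$ with $\lambda\in\langle\tau\rangle^{2n-a}\mathcal S$. For the mixed terms this follows from (11). Indeed, $W$ now involves only $S$ and may be differentiated any number of times, and $\partial_t$ acts on symbols as $\partial_t+i\tau+\omega'/\omega$.

The far and inner terms have the form (9) with $f=\sigma$, provided we always choose $i=1$ in (10). They keep this form after any number of further $t$-derivatives, and the bound in (9) also holds for all $t$-derivatives of $G$. Their symbols therefore remain in $\mathcal S$ under all powers of $\partial_t+i\tau+\omega'/\omega$, and so are rapidly decreasing in $\tau$.

*Limits in $t$.* For $v\ne1$, the function $V^{s-1}$ tends to $\mathbf 1_{v<1}$ as $t\to+\infty$, and to $(1-q)\mathbf 1_{v<1}+q$ as $t\to-\infty$. Also, $\psi_t(u)\to e^{\mp\gamma u}$ as $t\to\pm\infty$.

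By (8), the translates of $\omega^{-1}L\omega$, applied to any function in $C_c^\infty$, therefore converge in distributions. The limit operators are the Fourier multipliers
$$\lambda_+(\tau)=sM_1(-\gamma+i\tau),\qquad\lambda_-(\tau)=s\big[(1-q)M_1+qM_\infty\big](\gamma+i\tau).$$
By the Arzelà–Ascoli theorem, $\lambda\to\lambda_\pm$ locally uniformly in $\tau$, with all derivatives.

By (7) and the choice of $\gamma$, we have $|\lambda_+|\asymp\langle\tau\rangle^{2n-a}$. Thus $b=\lambda/\lambda_+$ belongs to $\mathcal S$, and
$$\omega^{-1}L\omega=\mathrm{Op}(b)\,\mathrm{Op}(\lambda_+),$$
where the last factor is an isomorphism $H^{2n-a}\to L^2$. Condition (i) of Lemma 3 holds with
$$b_-(\tau)=\frac{M_1(\gamma+i\tau)}{M_1(-\gamma+i\tau)}\,\big(1-q+qQ(\tau)\big).$$
The first factor tends to $4^\gamma$ at both ends. Denote its winding number by $-w_0$.

*Limit in $\tau$.* Let $R_t=\min_{i\le s-1}|e_1-e^{-t}X_i|$. The measure $\pi_t=-d_v(\chi V^{s-1})$ is the law of the minimum of $R_t$ and an independent variable with density $-\chi'$. It is enough to check (ii) along sequences with $\tau\to\pm\infty$ and $t\to t_*\in[-\infty,\infty]$.

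Suppose first that $t_*<\infty$. Then $\psi_t$ is uniformly bounded on $u\le2$, so the splitting by $\zeta$ is unnecessary, and
$$\lambda=s(i\tau)^{2n}\int I_v(\psi_t,\tau)\,\pi_t(dv)+o(|\tau|^{2n-a}).\tag{12}$$
The measures $\pi_t$ converge in total variation, and the limit is absolutely continuous apart from an atom at $1$. Lemma 2, the Riemann–Lebesgue lemma and (7) give
$$b=2^\gamma\psi_t(\log2)\,\mathbb P(R_t=1)+o(1).\tag{13}$$

Suppose next that $t_*=+\infty$. Since $\|e^{-\gamma t}\psi_t\|\to0$, the mixed terms in which $\sigma$ is inner contribute $o(|\tau|^{2n-a})$. So (12) holds with $(1-\zeta(e^u))\psi_t$ in place of $\psi_t$. As $R_t\to1$ in probability, Lemma 2 and (7) give
$$b=\mathbb E\big[((1+R_t)/2)^{i\tau}\big]+o(1)=\mathbb E\exp\Big(-\tfrac i2\tau e^{-t}\max_{j\le s-1}y_t(X_j)\Big)+o(1),$$
where $y_t(x)=-2e^t\log[(1+|e_1-e^{-t}x|)/2]$.

We have $y_t(0)=0$ and $y_t(x)\to x\cdot e_1$ locally in $C^1$. Since $\mu$ has a density off the origin, a change of variables shows that the law of $y_t(X_1)$ converges to that of $X_1\cdot e_1$ in total variation. The same is then true of the maxima. Consequently,
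$$b=\phi(-\tau e^{-t}/2)+o(1),\qquad\mathbb P(R_t=1)\to\phi(\infty).\tag{14}$$

Equations (13) and (14) give (ii) with
$$c(t)=2^\gamma\psi_t(\log2)\,\mathbb P(R_t=1)/\phi(\infty).$$
This function is continuous on $[-\infty,\infty]$ and equals $1$ at $+\infty$. It is positive because $\mathbb P(R_t=1)\ge m_0^{s-1}$. Lemma 3 now yields (4). $\square$

**Proof of Proposition 3.4:** Any radial distribution consisting of an atom $m_0\in(0,1)$ at the origin and a density is a total variation limit of regular distributions with the same atom. Under this approximation $\phi$ converges uniformly. We may therefore ignore regularity.

*Spreading the remaining mass.* Let $\nu$ be a positive radial measure of mass $|\nu|<1$, consisting of an atom at $0$ and a density. Put
$$H(u)=\nu\{y\cdot e_1\le u\}-|\nu|/2,\qquad\phi_\nu(\xi)=\int e^{i\xi u}\,d\big[(\tfrac12+H(u))^{s-1}\big].$$
We claim that if $\phi_\nu$ is bounded away from zero, then $\nu$ can be completed to a distribution with the same atom, whose $\phi$ is nonvanishing and has the same winding number as $\phi_\nu$.

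Take $\mu=\nu+(1-|\nu|)\Lambda_T$, where $\Lambda_T$ is the law of $e^U\Theta$ with $U$ uniform on $[T,2T]$ and independent of $\Theta$. Call the points drawn from $\Lambda_T$ remote. Let $\mathcal E$ be the event that all $s-1$ points are remote or that some remote point has positive first coordinate. On $\mathcal E$, let $Z'$ be the largest first coordinate of a remote point. As $T\to\infty$, uniformly in $\xi$,
$$\phi=\phi_\nu+\mathbb E[e^{i\xi Z'};\mathcal E]+o(1).$$
Multiplying all remote points by one independent standard exponential variable preserves $\mathcal E$ and changes their joint law by $o(1)$ in total variation. Averaging over that variable gives
$$\phi=\phi_\nu+\mathbb E[(1-i\xi Z')^{-1};\mathcal E]+o(1).$$
The middle term has nonnegative real part, and it tends to zero uniformly outside every neighborhood of $\xi=0$. Near $\xi=0$ we have $\mathrm{Re}\,\phi_\nu\ge c>0$. For large $T$, the linear homotopy from $\phi_\nu$ to $\phi$ therefore avoids zero. This proves the claim.

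*The case where $p$ is not an even integer.* Take $\nu=m_0\delta_0$. Then $\phi_\nu$ is a positive constant, so we can arrange $\mathrm{wind}\,\phi=0$.

By Lemma 1, $M_\infty/M_1\sim c_\pm''2^{-z}(\mp iz)^{-\kappa}$ in a strip around $\mathrm{Re}\,z=\gamma$. Cauchy's estimate gives $\frac d{d\tau}\arg Q\to-\log2$. Outside some interval $[-\tau_0,\tau_0]$, the curve $Q$ therefore crosses the negative real axis infinitely often, and always clockwise. Inside that interval it meets the real axis only finitely often, since $\mathrm{Im}\,Q$ is real analytic and not identically zero.

For all but countably many $m_0$, the curve avoids $-(1-q)/q$. Then $\mathrm{wind}(1-q+qQ)$ is the signed number of its crossings of $(-\infty,-(1-q)/q)$. As $m_0\to0$ we have $q\to1$, and this number tends to $-\infty$. By (4), $\operatorname{ind}L\to+\infty$.

*The case where $p$ is an even integer and $s\ge3$.* Now $Q=0$, so we must make $\mathrm{wind}\,\phi$ very negative. Fix $l\ge1$. For radial functions $g_1,g_2$ on $\mathbb R^d$, write $G_j(\xi)=\int e^{i\xi y\cdot e_1}g_j(y)\,dy$.

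Choose an integrable $g_1\ge c(1+|y|)^{-d-1}$ such that $G_1$ is nonnegative, is positive at the points
$$0,\qquad\pm4\cdot100^j,\qquad\pm10\cdot100^j\qquad(0\le j<l),\tag{15}$$
and is supported within $1/10$ of them. To obtain it, convolve the Poisson kernel with the square of a radial function whose Fourier transform is a narrow nonnegative smooth bump. Then add a small radial Schwartz function whose transform supplies the other bumps.

Let $H_1(u)=\int_{y\cdot e_1\le u}g_1-\frac12\int g_1$, which is odd. Define a real odd function $B$ by
$$iB(\xi)=(s-2)\int e^{i\xi u}\,d(H_1^2).$$
We have $\int e^{i\xi u}H_1(u)\,du=iG_1(\xi)/\xi$ as a principal value distribution. Hence, for $\xi$ outside the support of $G_1$,
$$B(\xi)=\frac{(s-2)\,\xi}{2\pi}\int\frac{G_1(\eta)\,G_1(\xi-\eta)}{\eta\,(\xi-\eta)}\,d\eta.$$
As a sum of two points of (15), the number $6\cdot100^j$ arises only as $(10-4)100^j$, and $8\cdot100^j$ only as $(4+4)100^j$. Therefore
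$$B(6\cdot100^j)<0<B(8\cdot100^j).$$

Choose a radial Schwartz function $g_2$ with $G_2$ supported in the intervals $\pm100^j[5,9]$, $0\le j<l$. Require $1+G_2$ to be negative exactly on the intervals $\pm100^j(6,8)$ and to vanish only at their endpoints. For small $\epsilon>0$, the measure
$$\nu=\epsilon g_1\,dy+\epsilon^2(\delta_0+g_2\,dy)$$
is positive and has mass less than one. Expanding $(\frac12+H)^{s-1}$ in the variation norm gives, uniformly in $\xi$,
$$\frac{2^{s-2}\,\phi_\nu}{(s-1)\,\epsilon^2}=\epsilon^{-1}G_1+1+G_2+iB+O(\epsilon).$$

The supports of $G_1$ and $G_2$ are disjoint, so the main term is bounded away from zero independently of $\epsilon$. Its real part is negative on exactly $2l$ intervals. On each of them, the curve enters the left half-plane below the real axis and leaves above it. Hence $\mathrm{wind}\,\phi_\nu=-2l$ for small $\epsilon$. By (4), $\operatorname{ind}L=w_0+2l$, while $m_0=\epsilon^2$. $\square$

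**Proof of Theorem 3.1:** By Proposition 3.4, choose a regular $\mu$ with $m_0<1/k$ and $\operatorname{ind}L\ge2n+k$. The kernel of $P(\partial_t)$ has dimension $2n$. Choose points $t_1,\dots,t_{2n}$ such that the only element of this kernel vanishing at all of them is zero. Define
$$\tilde\Phi(\sigma)=\big(\Phi(\sigma),\,D_{\mu_\sigma}(e^{t_1}e_1),\dots,D_{\mu_\sigma}(e^{t_{2n}}e_1)\big).$$
If $\tilde\Phi(\sigma_1)=\tilde\Phi(\sigma_2)$, the two distance functions agree on a ray. They are radial and continuous, so they agree on $\mathbb R^d$.

By Proposition 3.2, (3) and (8), the map $\tilde\Phi:\mathcal X\to\mathcal Y\times\mathbb R^{2n}$ is smooth. Its derivative at zero is Fredholm, of index at least $k$. By the inverse function theorem, it has the form
$$(x_1,x_2)\mapsto(x_1,F(x_1,x_2))$$
in suitable local coordinates. Here $x_2$ ranges over the kernel of the derivative, and $F$ takes values in its cokernel.

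Within a small neighborhood of zero, choose a point where the derivative of $F(0,\cdot)$ has maximal rank. The rank is constant near that point. By the constant rank theorem, $F(0,\cdot)$ is constant on a smooth manifold of dimension at least $k$. This gives a $k$-parameter family of distinct small $\sigma$ on which $\tilde\Phi$ is constant. The corresponding distributions $\mu_\sigma$ have all the stated properties. $\square$
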